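\documentclass[10pt]{article}
\usepackage{amsthm,amsmath,amssymb}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}{Lemma}[section]
\theoremstyle{definition}
\newtheorem{rem}{Remark}[section]
\newtheorem{definition}{Definition}[section]
\numberwithin{equation}{section}
\newcommand{\F}{\mathbb F}
\newcommand{\K}{\mathbb K}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\Col}{Col}
\DeclareMathOperator{\supp}{supp}

\title{The Decomposition Threshold for Low-rank Matrix Completion}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine how many random entries are needed to complete a generic
$n\times n$ matrix of fixed rank $r\ge2$ by divide-and-conquer, over an
arbitrary field. A method may solve overlapping submatrices of size up to
$n^{\delta}$ exactly, where $\delta=\delta(r)>0$. It may pass algebraic
quantities among them and repeat without limit. We show that the whole class
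has a sharp threshold, at an explicit constant times $n^{2-2r/(r^2+2r-1)}$
entries, and that trimming $(r+1)\times(r+1)$ submatrices already attains it.
The main step is an extremal theorem for the determinantal matroid. A circuit
meeting $\ell$ rows and columns has at least
$2+\frac{r^2+2r-1}{2r}(\ell-2)$ entries. Equality holds exactly for trees of
$(r+1)\times(r+1)$ blocks, and a circuit near equality is near such trees.
\end{abstract}

\section{Introduction}

An incoherent real $n\times n$ matrix of fixed rank can be recovered from
$n\log^{O(1)}n$ random entries \cite{CT,KMO}. The algorithms that do so rely on
norms or on the SVD, which are not available in other fields (see \cite{SLMB}
for finite fields). They also work on large matrices. Even the distributed
method of \cite{MTJ} uses submatrices made of entire columns or rows. Ma and
Cheng \cite{MC} proposed an approach that is valid in any field: break the
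matrix into pieces, complete the pieces by ``trimming'' or by any other solver,
and recombine. They studied percolation of the pieces by simulation. This leaves
two basic questions. How many entries does such an approach need? And how much
is gained by replacing trimming with a better solver?

Which entries determine which others is described by the determinantal matroid
\cite{SC,KTT}. Kir\'aly, Theran and Tomioka \cite{KTT} proposed local completion
along its circuits, and gave a sampling density that suffices for solving minor
by minor. General circuits, however, are not described by counting conditions
\cite{BDGGL}. The only general lower bound on their size that we know of is that
each of their rows and columns has at least $r+1$ entries. (For Euclidean
rigidity, the smallest flexible circuits are classified in \cite{GGJN}.)

Solving minor by minor is an instance of graph bootstrap percolation \cite{BBM}.
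Bayraktar and Chakraborty \cite{BC} located the threshold of the corresponding
rule in $G(n,p)$ up to logarithmic factors, for $r\ge3$. Bartha, Kolesnik,
Kronenberg and Peled \cite{BKKP} found the sharp threshold for cliques, by
proving that efficient witnesses are close to trees. Our threshold constant and
the form of our stability statement are modeled on theirs. These lower bounds
follow the history of one fixed rule, so they do not apply to other solvers. An
algebraic lower bound was found for a hypergraph process by Lubetzky and Peled
\cite{LP}, while \cite{BKKP} reports that an attempt through rigidity theory did
not succeed.

In this paper, we answer both questions for pieces of size up to a small power
of $n$. Fix $r\ge2$ and put
\begin{equation}\label{eq:pc}
b=r^2+2r,\qquad \lambda=\frac{b-1}{2r},\qquad a=\frac{b^b}{(b-1)^{b-1}},\qquad
p_c=\Big(\frac{r!^2}{a\,n^{2r}}\Big)^{1/(b-1)} .
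\end{equation}
Thus $p_c$ is a constant times $n^{-1/\lambda}$, and
$p_c\approx0.79\,n^{-4/7}$ for $r=2$. Suppose each entry is observed with
probability $(1-\varepsilon)p_c$. Then every decomposition into pieces of size
$n^\delta$ recovers only a vanishing fraction of a generic matrix, whatever its
running time (Theorem \ref{thm:lower}). At $(1+\varepsilon)p_c$, trimming
recovers the whole matrix (Theorem \ref{thm:upper}). So stronger solvers do not
improve even the leading constant, and decomposition costs a polynomial factor
in the number of entries. The lower bound has to control all circuits of the
matroid. We find the sparsest ones, and count the nearly sparsest ones, in every
rank and characteristic (Theorems \ref{thm:sparse} and \ref{thm:count}).

Section \ref{sect:prelim} sets up notation and collects the properties we will
quote. Sections \ref{sect:sparse} and \ref{sect:near} treat sparse circuits.
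Section \ref{sect:decomp} defines decompositions and proves the lower bound, and
Section \ref{sect:trim} analyzes trimming.

\section{Dependent Entries of an Incomplete Matrix}\label{sect:prelim}

A \emph{line} is a row or a column. A \emph{pattern} $H$ is a finite set of
positions, and $\ell(H)$ is the number of lines it meets. A \emph{block} is a
full $(r+1)\times(r+1)$ pattern, so it has $b+1$ positions. Implied constants
depend only on $r$, and in the last two sections also on $\varepsilon$.

Let $\F$ be any field. Give each row $i$ a vector $u_i$, and each column $j$ a
vector $v_j$, of $r$ new indeterminates. Let $\K$ be the field they generate
over $\F$, and let $U,V$ have these vectors as rows. The \emph{generic matrix}
is $UV^t$, with entries $x_{ij}=u_i\cdot v_j$.

\subsection{Stresses and Circuits}

The determinantal matroid is the linear matroid over $\K$ of the differentials
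$dx_{ij}=v_j\cdot du_i+u_i\cdot dv_j$. A linear relation among those indexed by
$H$ is called a \emph{stress} on $H$. It is a matrix $\omega$ over $\K$,
supported in $H$, with
\begin{equation}\label{eq:stress}
U^t\omega=0,\qquad \omega V=0 .
\end{equation}
We write $\omega_j$ for its $j$-th column. Let $\nu(H)$ be the dimension of the
space of stresses, and let $\rho(H)=|H|-\nu(H)$ be the matroid rank. A
\emph{circuit} is a minimal pattern with a nonzero stress. In characteristic
zero, this is a minimal set of entries satisfying a polynomial relation.

The words \emph{connected} and \emph{component}, applied to patterns or to sets
of vectors, have their matroid meaning. A set is connected if any two of its
elements lie in a common circuit inside it, and the space of relations is the
direct sum over the components. A single element is connected.

Any $r$ of the $u_i$, or of the $v_j$, are independent. So a nonzero line of a
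stress has at least $r+1$ nonzero entries, and blocks are circuits. We define
the \emph{excess} of a nonempty pattern by
\begin{equation}
\chi(H)=\rho(H)-1-\lambda(\ell(H)-2)\ \in\ \tfrac1{2r}\mathbb Z .
\end{equation}
Blocks and single positions have excess $0$. For a circuit $C$,
\begin{equation}\label{eq:size}
|C|=2+\lambda(\ell(C)-2)+\chi(C).
\end{equation}

\subsection{Block Trees}

\begin{definition}
Let circuits $C_1,C_2$ both contain $(i,j)$ and share no line other than row $i$
and column $j$. Their \emph{2-sum} is $(C_1\cup C_2)\setminus\{(i,j)\}$. A
\emph{block tree} is a block, or a 2-sum of two block trees.
\end{definition}

The following standard fact shows that block trees are circuits of excess $0$.

\begin{lem}\label{lem:2sum}
The 2-sum is a circuit, of excess $\chi(C_1)+\chi(C_2)$.
\end{lem}

\begin{proof}
Restrict a stress on $C_1\cup C_2$ to $C_1\setminus\{(i,j)\}$, and call the
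result $\omega$. Then $\omega V=e_ig^t$ and $U^t\omega=he_j^t$ for some
$g,h\in\K^r$. Computing $U^t\omega V$ in two ways gives $u_ig^t=hv_j^t$, so
$g=cv_j$ and $h=cu_i$ for a scalar $c$. Hence $\omega-ce_ie_j^t$ is a stress on
$C_1$. The stresses on $C_1\cup C_2$ are therefore spanned by those of $C_1$ and
$C_2$. Up to scale, exactly one nonzero stress vanishes at $(i,j)$, and its
support is the 2-sum. The excess follows from \eqref{eq:size}.
\end{proof}

A block tree with $q$ blocks has $2rq+2$ lines and $(b-1)q+2$ positions. We can
describe it starting from any one of its positions. Name the $r$ further rows
and $r$ further columns of the block containing that position. Say which of the
$b$ other positions of this block, taken in lexicographic order, are used in
2-sums. Then repeat at each of those. The \emph{shape} so recorded is a $b$-ary
tree. The number of shapes is the Fuss--Catalan number
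\begin{equation}\label{eq:FC}
t_q=\frac1{(b-1)q+1}\binom{bq}{q},\qquad t_q\le a^q,\qquad t_q^{1/q}\to a .
\end{equation}

\subsection{Row Dependencies}

For a set $B$ of at least $r$ rows, let
$D(B)=\{y\in\K^B:\sum_i y_iu_i=0\}$, with vectors extended by zero outside $B$.
Its dimension is $|B|-r$. The next lemma is a form of Whiteley's theorem on
scene analysis \cite{W}. We include a proof for arbitrary $\F$.

\begin{lem}\label{lem:split}
Let $N_j$, $j\in J$, be finitely many sets of more than $r$ rows. There is a
partition of $J$ into sets $J_t$ such that, with $B_t=\bigcup_{j\in J_t}N_j$, we
have $\sum_{j\in J_t}D(N_j)=D(B_t)$ and the sum $\sum_tD(B_t)$ is direct.

In particular, if some nonzero vectors $y_j\in D(N_j)$ form a connected family,
then $\sum_jD(N_j)=D(\bigcup_jN_j)$.
\end{lem}

\begin{proof}
We first show that $\sum_tD(B_t)$ is direct for any sets $B_t$ of at least $r$
rows such that
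\begin{equation}\label{eq:hall}
\sum_{t\in T}(|B_t|-r)\le\Big|\bigcup_{t\in T}B_t\Big|-r
\qquad\mbox{for all }T\ne\emptyset .
\end{equation}
Let $m=|\bigcup_tB_t|$. Form an $(m-r)\times m$ matrix of new indeterminates and
zeros, having $|B_t|-r$ rows with support $B_t$ for each $t$, and full support
in the remaining rows. By \eqref{eq:hall} and Hall's theorem, all its maximal
minors are nonzero. So its kernel is spanned by the columns of an $m\times r$
matrix $U_0$ with all maximal minors nonzero. With $U_0$ in place of $U$, the
rows chosen for $t$ form a basis of $D(B_t)$, and the sum is direct. By Cramer's
rule, directness is witnessed by a polynomial in $U$ that is nonzero at $U_0$.
Hence it holds for the indeterminate $U$.

Now take a partition with $\sum_{j\in J_t}D(N_j)=D(B_t)$ for all $t$ and with as
few parts as possible. (The partition into singletons has this property.)
Suppose \eqref{eq:hall} fails, and let $T$ be a minimal set for which it fails.
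Then $|T|\ge2$. As long as it fails for $T$, some $B_t$ with $t\in T$ and
$|B_t|>r$ shares a row with another set of $T$. Remove that row from $B_t$. This
keeps the union over $T$, lowers the left side by one, and preserves
\eqref{eq:hall} for proper subsets of $T$. When equality is reached, the first
paragraph and a dimension count give
$\sum_{t\in T}D(B_t)=D(\bigcup_{t\in T}B_t)$. So the parts in $T$ can be merged,
a contradiction.
\end{proof}

\section{Sparsest Circuits}\label{sect:sparse}

\begin{thm}\label{thm:sparse}
Every connected pattern has $\chi\ge0$. In particular, a circuit meeting $\ell$
lines has at least $2+\lambda(\ell-2)$ positions.
\end{thm}

\begin{proof}
Let $H$ be connected, with $|H|\ge2$, $m_1$ rows and $m_2$ columns. Let $N_j$ be
the set of rows occurring in column $j$ of $H$. Put $D_j=D(N_j)$ and
$D=D(\bigcup_jN_j)$, and apply Lemma \ref{lem:split}. A stress satisfies
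$\sum_j\omega_jv_j^t=0$ with $\omega_j\in D_j$. By directness, its restriction
to the columns in each $J_t$ is again a stress. Since $H$ is connected, there is
only one part, and
\begin{equation}\label{eq:span}
\sum_jD_j=D .
\end{equation}

Let $W$ be the span of all columns of all stresses on $H$. (It is dual to the
analogue of the shared stress kernel of \cite{GHT}.) Consider
\[
\Phi:\bigoplus_jD_j\to D^r,\qquad \omega\mapsto\omega V .
\]
Its domain has dimension $|H|-rm_2$ and its kernel is the space of stresses. So
$\rho(H)=rm_2+\dim\operatorname{im}\Phi$. Differentiate \eqref{eq:stress} with
respect to the $l$-th coordinate of $v_j$. The derivative $\omega'$ is supported
in $H$ and satisfies
\[
U^t\omega'=0,\qquad \omega'V=-\omega_je_l^t .
\]
Hence $\operatorname{im}\Phi$ contains $W^r$. By \eqref{eq:span}, taking the
first column maps $\operatorname{im}\Phi$ onto $D$. The kernel of this
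projection contains $0\times W^{r-1}$. Therefore
\begin{equation}\label{eq:main}
\rho(H)\ge rm_2+m_1-r+(r-1)\dim W .
\end{equation}

Next suppose $z\in\K^{m_1}$ satisfies $\sum_iz_iy_iu_i=0$ for all $y\in W$.
These are at most $r\dim W$ linear conditions. They say that
$\operatorname{diag}(z)\,\omega$ is a stress whenever $\omega$ is. The stress of
a circuit is unique up to scale, so $z$ is constant on the rows of each circuit
in $H$. By connectedness $z$ is constant. Hence $r\dim W\ge m_1-1$.

Substitute this into \eqref{eq:main}, and average with the same inequality for
the transpose. With $\ell=m_1+m_2$ we get
\[
\rho(H)\ge\frac{r+1}2\,\ell-r+\frac{r-1}{2r}(\ell-2)=1+\lambda(\ell-2).\qedhere
\]
\end{proof}

\section{Nearly Sparsest Circuits}\label{sect:near}

\begin{definition}
Let $H$ be connected with $|H|\ge2$. A line of $H$ is \emph{thin} if it has
exactly $r+1$ positions, and \emph{thick} if it has more. A \emph{pivot} is a
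position of $H$ whose row and column are both thin. If $H$ has no pivot, we call
it a \emph{core}.
\end{definition}

We will take circuits apart at their pivots, so we first show that cores are
costly. We quote a lemma of Oxley \cite[Section 4.3]{O}: \emph{if $M$ is a
connected matroid with at least two elements, and $C$ is a circuit such that
$M\setminus e$ is disconnected for every $e\in C$, then $C$ contains a
two-element cocircuit of $M$.}

\begin{lem}\label{lem:core}
Every core $H$ satisfies $|H|=O(\chi(H)+\nu(H)-1)$.
\end{lem}

\begin{proof}
We keep the notation of the previous proof. Put $\Delta=\chi(H)+\nu(H)\ge1$.
Write $x\lesssim y$ for $x\le y+O(\Delta)$, and $x\approx y$ if this holds both
ways. Since $\K$ is infinite, some stress $\omega$ has support exactly $H$. Let
$k=\rank\omega$. The main task is to prove $k=O(\Delta)$.

\medskip\noindent\emph{Two expansion properties.} Consider
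\[
\Psi:\Col(\omega)\otimes\K^r\to\K^{m_1},\qquad
y\otimes g\mapsto\big(y_i\,(u_i\cdot g)\big)_i .
\]
A vector $z$ annihilates the image exactly when
$\operatorname{diag}(z)\,\omega$ is a stress. So the image has codimension at
most $\nu(H)$, and $m_1\lesssim rk$. Likewise $m_2\lesssim rk$. On the other
hand, $k\le\dim W$. Averaging \eqref{eq:main} with its transpose therefore gives
$2rk\lesssim m_1+m_2$. Hence
\begin{equation}\label{eq:sizes}
m_1\approx m_2\approx rk,\qquad |H|\approx(b-1)k,\qquad
\sum_j(|N_j|-r-1)\approx(r-1)k ,
\end{equation}
and $\dim\ker\Psi=O(\Delta)$. This has two consequences, both valid also for the
transpose.
\begin{itemize}
\item[(A)] If $W_1,W_2,\dots$ are independent nonzero subspaces of
$\Col(\omega)$, then
\[
r\sum_t\dim W_t\lesssim\sum_t(|\supp W_t|-1).
\]
\item[(B)] A set of columns of $\omega$ of rank $d$ has $\lesssim rd$ members.
\end{itemize}
For (A), note that $\Psi$ maps $W_t\otimes\K^r$ to vectors supported in
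$\supp W_t$ with coordinate sum zero. For (B), apply the transpose of (A) to the
vectors of the row space that vanish on the given columns. They form a space of
dimension $k-d$.

List the thin lines first. As there is no pivot,
\[
\omega=\begin{pmatrix}0&Q\\P&R\end{pmatrix}.
\]
So by (B),
\begin{equation}\label{eq:thin}
\#\{\mbox{thin lines}\}\lesssim r(\rank P+\rank Q)\le rk .
\end{equation}

\medskip\noindent\emph{The case $r\ge3$.} The summation map
$\bigoplus_jD_j/\langle\omega_j\rangle\to D/\Col(\omega)$ is onto by
\eqref{eq:span}. Both spaces have dimension $\approx(r-1)k$, so its kernel has
dimension $O(\Delta)$. Discarding a column on which a kernel vector is nonzero
lowers this dimension. So there is a set $J$ of all but $O(\Delta)$ columns such
that
\begin{equation}\label{eq:only}
\sum_{j\in J}y_j=0,\quad y_j\in D_j\qquad\Longrightarrow\qquad
y_j\in\langle\omega_j\rangle\mbox{ for all }j\in J .
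\end{equation}
Let $M$ be the linear matroid of $(\omega_j)_{j\in J}$. Let $S$ be a component
with $|S|\ge2$, and suppose $S\setminus\{j\}$ is connected for some $j\in S$.
Since $\omega_j$ is spanned by the other columns of $S$, their supports cover
$N_j$. Lemma \ref{lem:split} gives
$D_j\subseteq\sum_{j'\in S\setminus\{j\}}D_{j'}$. Then \eqref{eq:only} forces
$\dim D_j=1$, so $j$ is thin. By Oxley's lemma, every circuit of $M$ made of
thick columns therefore contains a two-element cocircuit.

Take a maximal family of disjoint two-element cocircuits of $M$, say $d$ of
them. Each is the intersection with $J$ of the support of a vector in the row
space of $\omega$. These $d$ vectors are independent, and together they are
supported on $\lesssim2d$ columns. By (A), $rd\lesssim2d$, so $d=O(\Delta)$. By
maximality, the thick columns of $J$ outside these $d$ pairs are independent.
Thus there are $\lesssim k$ thick columns, and $\gtrsim(r-1)k$ thin ones. The
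same holds for rows. Now \eqref{eq:thin} gives $2(r-1)k\lesssim rk$, so
$k=O(\Delta)$.

\medskip\noindent\emph{The case $r=2$.} By \eqref{eq:sizes} there are
$\gtrsim k$ thin columns, and likewise $\gtrsim k$ thin rows. By (B) and
\eqref{eq:thin}, both numbers are $\approx k$, and
\begin{equation}\label{eq:PQ}
\rank P\approx\rank Q\approx k/2 .
\end{equation}
So there are also $\approx k$ thick lines of each kind. By \eqref{eq:sizes}, the
lines with more than four positions hold $O(\Delta)$ positions in all, and $R$
has $\approx7k-3k-3k=k$ nonzero entries.

Split the thin columns into the components of their linear matroid, of ranks
$k_t$. For a thin column $D_j=\langle\omega_j\rangle$, so by Lemma
\ref{lem:split} a component is supported on $k_t+2$ rows. Then (A) gives
$\sum_t(k_t-1)=O(\Delta)$. By (B), the components with $k_t\ge2$ have
$O(\Delta)$ columns in all. So do the components of rank one with three or more
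columns. There are $\approx k/2$ components and $\approx k$ thin columns. Hence
all but $O(\Delta)$ thin columns fall into $q\approx k/2$ proportional pairs.
These pairs span independent vectors $\alpha_1,\dots,\alpha_q$, each with three
nonzero entries.

Form a multigraph on these $q$ vectors. It has an edge for each row of $H$ that
has exactly four positions and lies in the supports of two of the vectors. Such
a row of $R$ is zero. The supports have total size $3q$ and lie in the
$\approx2q$ thick rows. A row with four positions lies in at most two of them,
so there are $e\gtrsim q$ edges. Let the multigraph have $c$ connected
components. Applying (A) to their spans gives $2q\lesssim3q-e-c$, so
$c=O(\Delta)$.

A combination of the $\alpha_t$ that vanishes on the rows of all edges is
determined by one coefficient per component. Let $I$ be the set of nonzero rows
of $R$. It follows that $\dim(\Col(P)\cap\K^I)=O(\Delta)$. Equivalently, the
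projection of $\ker P^t$ to $\K^I$ has codimension $O(\Delta)$. The same is true
for $\ker Q$ and the nonzero columns of $R$. Regarding $R$ as a bilinear form,
\[
k=\rank P+\rank Q+\rank\big(R|_{\ker P^t\times\ker Q}\big).
\]
With \eqref{eq:PQ} this gives $\rank R=O(\Delta)$. A matrix with at most four
nonzero entries per line has at most $16$ times as many nonzero entries as its
rank, because a column basis meets every nonzero row. Apply this to $R$ without
its heavier lines. We get $k=O(\Delta)$ again.

\medskip\noindent\emph{Conclusion.} In both cases $|H|=O(\Delta)$ by
\eqref{eq:sizes}. Since $\Delta-1$ is a nonnegative multiple of $1/(2r)$, it
remains to rule out $\Delta=1$. Such a core is a circuit of excess $0$. The
2-sum of two copies of it is again a circuit of excess $0$. It is also a core,
since the two shared lines have at least $2r>r+1$ positions. Repeating gives
arbitrarily large cores with $\Delta=1$, contrary to $|H|=O(\Delta)$.
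\end{proof}

\subsection{How to Decompose a Circuit}\label{sect:peel}

Let $H$ be connected, not a block, and have a pivot $(i_0,j_0)$. The positions
of $H$ in the two pivot lines span a block $K$. Let $L$ and $H^-$ be what
remains of $K$ and $H$ when those two lines are deleted, so that $L$ is a full
$r\times r$ pattern. Let $H_1,H_2,\dots$ be the components of $H'=H^-\cup L$.
Those with more than one position are the \emph{children} of $H$. Let
$h_t=|H_t\setminus H|$ be the number of \emph{new} positions of $H_t$. Let
$y_t+2$ be the number of lines of $H_t$ that meet
$K\cup H_1\cup\dots\cup H_{t-1}$.

\begin{lem}\label{lem:peel}
We have $y_t\ge0$ and $h_t-1\le(r+1)y_t/2$. Moreover,
\begin{align}
\ell(H)-2&=2r+\sum_t\big(\ell(H_t)-2-y_t\big),\label{eq:p1}\\
\chi(H)&\ge\sum_t\big(\chi(H_t)+y_t/4\big),\label{eq:p2}\\
\sum_{\rm children}(\nu(H_t)-1)&=\nu(H)-1+\sum_{\rm children}(h_t-1).\label{eq:p3}
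\end{align}
\end{lem}

\begin{proof}
Write $u_{i_0}=\sum\alpha_iu_i$ and $v_{j_0}=\sum\beta_jv_j$ over the lines of
$L$. The stress $\kappa$ of $K$ with value $1$ at the pivot has entries
$\alpha_i\beta_j$ on $L$. The pivot lines are thin, so any stress on $H\cup K$
agrees on them with a multiple of $\kappa$. Hence the stress space of $H\cup K$
is the direct sum of $\langle\kappa\rangle$ and the stress spaces of the $H_t$.
As $H$ is connected, every $H_t$ meets $L$. This gives $y_t\ge0$, and
\eqref{eq:p1} follows by counting lines.

Some stress on $H$ has value $1$ at the pivot. Subtracting $\kappa$ shows that
$\sum_L\alpha_i\beta_j\,dx_{ij}$ is spanned by the differentials of $H^-$. The
differentials of $H'$ are defined over the subfield generated by the vectors
other than $u_{i_0},v_{j_0}$. The products $\alpha_i\beta_j$ are linearly
independent over that subfield. So each $dx_{ij}$ with $(i,j)\in L$ is spanned
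by the differentials of $H^-$. In particular, every new position lies in a
child, and
\[
\rho(H)=\rho(H\cup K)=\rho(H')+2r,\qquad \nu(H')=\nu(H)-1+\sum_th_t .
\]
The second identity is \eqref{eq:p3}. Put $g_t=|H_t\cap L|\ge h_t$, so that
$\sum g_t=r^2$. The first identity and \eqref{eq:p1} give
\[
\chi(H)=\sum_t\big(\chi(H_t)+\lambda y_t-(g_t-1)\big).
\]
The pattern $H_t\cap L$ meets $z\le\min(y_t+2,2r)$ lines. So
$g_t-1\le(z-2)(z+2)/4\le(r+1)y_t/2$. Finally,
$\lambda-(r+1)/2=(r-1)/(2r)\ge1/4$.
\end{proof}

\begin{thm}\label{thm:count}
The circuits of excess $0$ are exactly the block trees. Any circuit of excess
$\chi$ arises from $O(\chi+1)$ block trees on disjoint lines by identifying
$O(\chi+1)$ pairs of lines and adding or deleting $O(\chi+1)$ positions. The
number of circuits in an $n\times n$ matrix with $\ell$ lines and excess $\chi$
is at most
\begin{equation}\label{eq:count}
n^2\,p_c^{-\lambda(\ell-2)}\,\ell^{\,O(\chi+1)} .
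\end{equation}
\end{thm}

\begin{proof}
Apply the step above to the circuit $C$, then to its children, and so on,
stopping at blocks and cores. Children have fewer lines, so this ends. By the
\emph{parts} we mean the blocks $K$ of the steps, together with the final blocks
and cores. Let $q$ of the parts be blocks.

Let $Y$ be the sum of all $y_t$ over all steps. By \eqref{eq:p2} and Theorem
\ref{thm:sparse}, $Y\le4\chi$ and the cores have total excess at most $\chi$.
Since $\nu(C)=1$, summing \eqref{eq:p3} gives
\[
0\le\sum_{\rm cores}(\nu-1)=\sum_{\rm all\ children}(h_t-1).
\]
The positive terms on the right add up to at most $(r+1)Y/2$. So this sum is
$O(\chi)$, and only $O(\chi)$ children have $h_t=0$. By Lemma \ref{lem:core},
the cores have $O(\chi)$ positions in all. Summing \eqref{eq:p1} then gives
\begin{equation}\label{eq:q}
2rq=\ell-2+O(\chi).
\end{equation}

A position of a pattern in the process lies in at most one child. Follow it from
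child to child for as long as possible. It \emph{ends} either in a final
pattern, or in the block $K$ of the step at which it enters no child. For every
child with $h_t\ge1$, choose one new position. \emph{Link} the block $K$ of that
step, along this position, to the part in which the position ends. By induction,
the links form a forest on the parts. It has one tree, plus one more for each
child with $h_t=0$.

A position that ends in a given part has a unique origin. Tracing it backwards,
we reach either $C$ or the last step at which it was new. A position that is new
at a step does not end in the block of that step. So each position of a part is
used by at most one link. It is used by none if a position of $C$ ends there.

Discard the cores and their $O(\chi)$ links. Take disjoint copies of the $q$
blocks and form 2-sums along the remaining links. The result $T$ is a disjoint
union of at most $1+O(\chi)$ block trees. Its lines map to lines of $C$,
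injectively on each block. The image of $T$ contains every position of $C$ that
does not end in a core. By \eqref{eq:size} and \eqref{eq:q},
\[
\ell(T)=\ell+O(\chi+1),\qquad |T|=|C|+O(\chi+1).
\]
This proves the second assertion. If $\chi=0$, there are no cores, $T$ is a
single block tree, and $\ell(T)=\ell$. So $C$ is contained in a copy of the
circuit $T$, and equals it. This proves the first assertion.

To count, choose the number and sizes of the trees, in $\ell^{O(\chi+1)}$ ways.
Choose their shapes, in at most $a^q$ ways by \eqref{eq:FC}. Then name the lines
block by block. Only $O(\chi+1)$ of the names repeat earlier ones, and these can
be located and specified in $\ell^{O(\chi+1)}$ ways. Each other name has at most
$n$ choices. In a block with no repetition we may divide by $r!^2$, since its
further rows and columns are unordered. Finally, name the remaining lines of $C$
and the $O(\chi+1)$ positions to be changed. The total is at most
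$n^\ell(a/r!^2)^q\ell^{O(\chi+1)}$. Since $a/r!^2=(np_c^\lambda)^{-2r}$,
\eqref{eq:q} turns this into \eqref{eq:count}.
\end{proof}

\section{Decomposition}\label{sect:decomp}

\begin{definition}\label{def:decomp}
A \emph{quantity} is an element of a fixed separable closure of $\K$. It
\emph{lives on} a submatrix $Z$ of the generic matrix if it is separably
algebraic over the field generated over $\F$ by all entries of $Z$, observed or
not. An \emph{$s$-decomposition} starts by knowing the observed entries, and
takes any finite number of the following steps. Choose a submatrix $Z$ with at
most $s$ lines. Collect the known quantities that live on $Z$. Declare known
everything that is separably algebraic over the field they generate over $\F$.
An entry is \emph{$s$-recoverable} if some $s$-decomposition comes to know it.
\end{definition}

\begin{rem}
The pieces may overlap, and may be chosen after seeing the whole pattern. They
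may exchange completed entries, but also minors, coordinates of column spaces,
or the dependency relations recorded in \cite{MC}. In characteristic zero, a
step finds every quantity that the collected data determine up to finitely many
choices, so it covers every exact solver. In positive characteristic, it covers
all field operations and all roots of separable polynomials.
\end{rem}

\subsection{Percolation and Pieces}

From now on, the pattern $G$ of observed entries contains each position of an
$n\times n$ matrix independently with probability $p$. We fix
$0<\varepsilon<1$. The proof below adapts the argument of Aizenman and Lebowitz
\cite{AL} that a growth process cannot skip a long range of scales.

\begin{thm}\label{thm:lower}
There is $\delta>0$, depending only on $r$, such that the following holds over
every field. If $p=(1-\varepsilon)p_c$, the expected number of
$n^\delta$-recoverable entries of the generic matrix is $O(pn^2)$. Apart from an
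expected $o(pn^2)$ of them, each is either observed or is the only unobserved
position of a block tree.
\end{thm}

\begin{proof}
Put $\theta=(1-\varepsilon)^\lambda<1$, and fix a position $f$. By Theorem
\ref{thm:count} and symmetry, there is $A=A(r)\ge1$ such that at most
$p_c^{-\lambda(\ell-2)}\ell^{A(\chi+1)}$ circuits with $\ell$ lines and excess
$\chi$ contain $f$. By \eqref{eq:size}, the sum of $p^{|C|-1}$ over them is at
most
\begin{equation}\label{eq:first}
p\,\theta^{\ell-2}\,\ell^A\,(p\ell^A)^\chi .
\end{equation}
Let $\delta=1/(14\lambda A)$, and call a circuit \emph{moderate} if
$\ell\le n^{7\delta}$. Then $p\ell^A=o(1)$, so \eqref{eq:first} is summable over
$\chi$ and then over $\ell$. Hence the probability that $f$ lies in a moderate
circuit inside $G\cup\{f\}$ is $O(p)$. For circuits other than block trees we
have $\chi\ge1/(2r)$, and the probability is $O(p^{1+1/(2r)})$. It now suffices
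to show that, with probability $1-O(n^{-3})$, every unobserved recoverable $f$
lies in such a moderate circuit.

Let $s=\lfloor n^\delta\rfloor$ and $\ell_0=Bs^2\log n$, with $B$ a large
constant. A circuit $C$ with more than $\ell_0$ lines has at most $s^2$
unobserved positions with probability at most $n^{3s^2}p^{|C|}$. Summing
\eqref{eq:first} over $\ell>\ell_0$, over $\chi$ and over $f$, we find that with
probability $1-O(n^{-3})$:
\begin{itemize}
\item[($*$)] every moderate circuit with at most $s^2$ unobserved positions has
at most $\ell_0$ lines.
\end{itemize}
Assume ($*$). Call a quantity $\varphi$ \emph{short} if $d\varphi$ is spanned by
the differentials of a subpattern of $G$ with at most $s^2\ell_0$ lines.
Observed entries are short. We show by induction that all known quantities are
short.

Let $\varphi$ be found in a step on $Z$. Differentiating its separable equation
shows that $d\varphi$ is spanned by the differentials of the collected
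quantities. These lie in the span of the $dx_g$, $g\in Z$, which has dimension
at most $s^2$. So $s^2$ of them suffice. By induction, $d\varphi$ is spanned by
the differentials of an independent pattern $S\subseteq G$ with at most
$s^4\ell_0$ lines.

Extend $S$ by positions of $Z$ to a basis $S'$ of $S\cup Z$. Each
$g\in Z\setminus S'$ forms a circuit with some positions of $S'$. This circuit
is moderate, because $s^4\ell_0+s\le n^{7\delta}$ for large $n$. Its unobserved
positions lie in $Z$, so by ($*$) it has at most $\ell_0$ lines. Hence the
expansions of all $dx_g$, $g\in Z$, in the basis $S'$ involve at most
$s^2\ell_0$ lines together. The same is then true of the expansion of
$d\varphi$. By uniqueness, that expansion uses only positions of $S$. So
$\varphi$ is short.

Finally, if an unobserved entry $x_f$ is short, then $f$ lies in a moderate
circuit inside $G\cup\{f\}$, as required.
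\end{proof}

\section{Trimming}\label{sect:trim}

Let $X$ be a matrix of rank $r$ over any field, with all $r\times r$ minors
nonzero. The generic matrix is an example. Suppose a block has exactly one
unknown entry. In the language of \cite{MC}, the $r$ complete columns of the
block are donors for the remaining one. Trimming and restoring that column gives
\[
\begin{pmatrix}A&y\\z^t&?\end{pmatrix}\Rightarrow
\begin{pmatrix}A&y\\z^t&z^tA^{-1}y\end{pmatrix},
\]
which is the true entry. The \emph{trimming process} repeats this step for as
long as possible. It is a $(2r+2)$-decomposition and uses polynomially many
field operations. Working inwards from the leaves, it recovers the only
unobserved position of any block tree. So in Theorem \ref{thm:lower}, trimming
already finds almost everything that can be found.

To show that $p_c$ is the exact threshold we need two lemmas. As in \cite{BKKP},
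the constant comes from counting trees, but we will need only trees of bounded
size.

\begin{lem}\label{lem:dense}
A nonempty proper subpattern $S$ of a block tree has
$|S|\le1+\lambda(\ell(S)-2)$. The inequality is strict if $S$ lies in a block
and $3\le\ell(S)\le2r+1$.
\end{lem}

\begin{proof}
First let $S$ lie in a block, and put $z=\ell(S)$. If $z=2r+2$, then
$|S|\le b=1+2r\lambda$. Otherwise
$|S|-1\le(z-2)(z+2)/4\le\lambda(z-2)$. Here the first inequality is strict for
odd $z$, and the second is strict for $3\le z\le2r$.

Put $\phi(S)=\lambda\ell(S)-|S|$, so that the claim is $\phi(S)\ge2\lambda-1$.
Let the tree be the 2-sum of $T_1,T_2$ at $g$, and let $S_t=S\cap T_t$. We use
induction, and may assume that both $S_t$ are nonempty and
$S_2\cup\{g\}\ne T_2$. If $S_1,S_2$ share at most one line, then
$\phi(S)\ge2(2\lambda-1)-\lambda\ge2\lambda-1$. If they share two, then
$\phi(S_2)=\phi(S_2\cup\{g\})+1\ge2\lambda$, and
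$\phi(S)=\phi(S_1)+\phi(S_2)-2\lambda\ge2\lambda-1$.
\end{proof}

Call a pattern \emph{$d$-spread} if it has at most $d$ positions in each line
and at least $dn/4$ in all. By K\"onig's theorem it is a union of $d$ matchings.
Keeping the largest ones gives a $d'$-spread subpattern for any integer
$d'\le d$.

A \emph{witness} consists of a target position and a nonempty set of positions.
It is \emph{present} if its set lies in a given random pattern with independent
positions. Two witnesses \emph{overlap} if their sets meet, so each overlaps
itself.

\begin{lem}\label{lem:spread}
Suppose that the expected number of present witnesses with a given target is
$(1+o(1))\mu$, uniformly in the target. Let $c>0$ be fixed. Suppose that,
conditioned on the presence of any one witness,
\begin{itemize}
\item[(i)] the expected number of present witnesses overlapping it is at most
$\mu n^{1-c}$;
\item[(ii)] the expected number of other present witnesses with its target is at
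most $n^{-c}$.
\end{itemize}
Then with probability $1-O(n^{-c})$, the targets of the present witnesses
contain a $\lfloor2\mu n\rfloor$-spread pattern.
\end{lem}

\begin{proof}
The number of present witnesses with target in a given line has mean
$(1+o(1))\mu n$. By (i), its variance is $O(n^{-c}(\mu n)^2)$. So the lines in
which this number exceeds $2\mu n$ account for an expected $O(n^{-c}\mu n^2)$
witnesses. By (ii), the same bound holds for present witnesses that share their
target with another. Delete both kinds. By the inequalities of Chebyshev and
Markov, at least $\mu n^2/2$ remain with probability $1-O(n^{-c})$.
\end{proof}

\subsection{Trimming Above the Threshold}

\begin{thm}\label{thm:upper}
Let $p=(1+\varepsilon)p_c$. With probability tending to $1$, the trimming
process recovers, from its entries in $G$, every matrix of rank $r$ over any
field whose $r\times r$ minors are all nonzero.
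\end{thm}

\begin{proof}
We may assume that $G$ contains independent random patterns $G_0,G_1,\dots$ of
densities $p_0=(1+\varepsilon/2)p_c$ and $p_t=\varepsilon2^{-t-1}p_c$ for
$t\ge1$. We use only $t=O(\log\log n)$, so $p_t=n^{-1/\lambda+o(1)}$. Thus for
$S$ as in Lemma \ref{lem:dense}, of bounded size,
\begin{equation}\label{eq:weight}
n^{\ell(S)}p_t^{|S|}\ge n^{2-1/\lambda-o(1)} .
\end{equation}

\emph{The first round.} Fix $q$. For each block tree $T$ with $q$ blocks and
each $f\in T$, take the witness with target $f$ and set $T\setminus\{f\}$. Its
presence in $G_0$ lets us recover $f$. As a bipartite graph, a block is
3-connected. By Tutte's theorem \cite{T}, the expression of a graph as a 2-sum
of 3-connected graphs is unique. So each $T$ has exactly one description from
$f$ as in Section \ref{sect:prelim}, and we may take
\[
\mu=p_0\,t_q\big(n^{2r}p_0^{b-1}/r!^2\big)^q
=p_0\,t_q\,a^{-q}(1+\varepsilon/2)^{(b-1)q}.
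\]
Given one present witness, the expected number of those sharing exactly a set
$S\neq\emptyset$ with it is $O(\mu n^2/(n^{\ell(S)}p_0^{|S|}))$. By
\eqref{eq:weight} this is at most $\mu n^{1/\lambda+o(1)}$, which gives (i). For
other witnesses with the same target $f$, replace $\ell(S)$ by
$\ell(S\cup\{f\})$, and allow $S$ to be empty. Since $S\cup\{f\}$ is a proper
subpattern of the tree, \eqref{eq:weight} gives the bound $\mu n^{o(1)}$, and
hence (ii). So we recover a $\tau_0p_cn$-spread pattern. By \eqref{eq:FC}, we
can make $\tau_0$ exceed any given constant by choosing $q$ large.

\emph{Later rounds.} Condition on a recovered $hn$-spread pattern $H$ with
$h\ge p_c$, and expose $G_t$. A witness for $f$ is now a block containing $f$,
with two marked positions from $H$, such that these three positions lie in
distinct rows and distinct columns. Its set consists of the other $b-2$
positions of the block. For each $f$ there are $(1+O(1/n))|H|^2/2$ choices of
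the marked positions. So the expectation per target is uniformly $(1+o(1))\mu$,
where
\begin{equation}\label{eq:mu}
\mu=\Theta\big(h^2n^{2r}p_t^{b-2}\big)
=\Theta\big((h^2/p_c)(p_t/p_c)^{b-2}\big).
\end{equation}

Given one present witness, consider those sharing exactly $z$ lines with it. Let
$S$ consist of the positions common to the two sets, together with the marked
positions of the second witness whose lines are both shared. A marked position
with zero, one or two shared lines has $O(hn^2)$, $O(hn)$ or $O(1)$ choices.
Since $h\ge p_t$, the expected number of present witnesses of each such type is
\begin{equation}\label{eq:overlap}
O\big(\mu n^2/(n^zp_t^{|S|})\big).
\end{equation}
As before, \eqref{eq:weight} gives (i). It also bounds the expectation in (ii)
by $\mu n^{o(1)}$. So Lemma \ref{lem:spread} applies whenever $h\le p_c^{3/5}$.
Writing $h=\tau_{t-1}p_c$, we recover a $\tau_tp_cn$-spread pattern with
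\[
\tau_t\ge c_1\,2^{-bt}\,\tau_{t-1}^2 ,
\]
where $c_1>0$ does not depend on $q$. If $\tau_0$ is large, then
$\log_2\tau_t\ge2^t$. So $h$ exceeds $p_c^{3/5}$ after $O(\log\log n)$ rounds,
with total failure probability $o(1)$. Pass to a
$\lfloor p_c^{3/5}n\rfloor$-spread subpattern and run one more round. By
\eqref{eq:mu}, this gives $h=p_c^{1/5+o(1)}$.

\emph{The last round.} Now $\mu=p_c^{-3/5+o(1)}$. Fix $f$, and condition on one
present witness for $f$. Only $O(1)$ witnesses have the same block. For the
other witnesses for $f$ that overlap it, apply the strict case of Lemma
\ref{lem:dense} to $S\cup\{f\}$ in \eqref{eq:overlap}. Their expected number is
$O(\mu n^{-c})$ for some $c>0$. So the expected number $\bar\Delta$ of ordered
overlapping pairs of present witnesses for $f$ is $O(\mu+\mu^2n^{-c})$. By
Janson's inequality \cite[Theorem 2.14]{JLR}, the probability that $f$ has no
present witness is at most
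\[
\exp\big(-(1+o(1))\mu^2/(2\bar\Delta)\big)=\exp\big(-n^{\Omega(1)}\big).
\]
A union bound over $f$ completes the proof.
\end{proof}

\begin{rem}
By Theorems \ref{thm:lower} and \ref{thm:upper}, completion of the generic
matrix by $s$-decompositions has the same sharp threshold $p_c$ for all
$2r+2\le s\le n^\delta$. Some limit on $s$ is necessary, since $s=2n$ allows the
global methods. We have not determined the largest possible $\delta$. The lower
bound concerns generic entries, and does not restrict methods that exploit a
small set of possible values.
\end{rem}

\end{document}
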